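\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\OPF}{\mathcal{OPF}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\sload}{\mathbf{s}^l}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
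\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\nG}{N_{\rm G}}
\newcommand{\nL}{N_{\rm L}}
\newcommand{\setf}{\Omega_{\vf}}
\newcommand{\setb}{\Omega_{\vb}}
\newcommand{\setbr}{\widetilde{\Omega}_{\vb}}
\newcommand{\setsl}{\Omega_{\sload}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The AC Optimal Power Flow Operator:\\ Uniqueness, Regularity and Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal power flow (OPF) problem defines an operator from loads to optimal generation. For the linear DC model, Zhou, Anderson and Low proved that on dense parameter sets this operator is single valued, has independent binding constraints, and is differentiable. They left the AC case open. We treat the exact nonconvex AC model and its semidefinite relaxation on an arbitrary fixed network. First, for each cost vector outside an algebraic hypersurface, the difference in generation between any two KKT points is bounded linearly by the differences in their data and multipliers. One constant serves for all limits and all loads, no constraint qualification is needed, and we bound the constant independently of the admittances. Second, for \emph{every} cost vector and all limits and loads outside a hypersurface, the binding constraints are independent and locally constant, and the optimal voltages fill the feasible part of a manifold across which second-order sufficiency holds. Together these results give a closed-form Jacobian that remains valid when the KKT matrix is singular. Small networks show that global continuity, bounded derivatives and uniqueness of voltages cannot be added to the conclusions.
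\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} optimal power flow (OPF) problem asks for the cheapest generation that serves a given demand within the limits of a network. Its standard versions can be written as
\begin{subequations}\label{eq:opf}
\begin{align}
\underset{\vu\in\Real^d}{\text{minimize}}\quad & \vf^\T\vg(\vu)\\
\text{subject to}\quad & \va_{\cL}(\vu)=\sload,\label{eq:opf.b}\\
& \va_{\cI}(\vu)\le\vxi.\label{eq:opf.c}
\end{align}
\end{subequations}
Here $\vu$ describes the voltages, $\vg(\vu)$ is the real output of the $\nG$ generators, and $\vf$ is the cost vector. The loads $\sload$ and limits $\vxi$ make up the data $\vb=(\sload,\vxi)$. The maps $\vg$ and $\va$ are linear in the direct current (DC) model. They are quadratic in the alternating current (AC) model and in its semidefinite programming (SDP) relaxation.

Zhou, Anderson and Low \cite{ZAL} studied the operator $\OPF$ that sends loads to optimal generation. For the DC model they proved the following.
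\begin{enumerate}
\item For a dense set of costs, $\OPF$ is single valued and continuous, for all limits and all feasible loads.
\item For these costs and dense sets of limits and loads, the binding constraints are independent, and exactly $\nG-1$ limits bind.
\item At such parameters the binding set is locally constant, and $\OPF$ has a Jacobian in closed form.
\end{enumerate}
They also explained how to differentiate the SDP relaxation numerically, but left open whether that derivative exists.

Their arguments rest on the finitely many bases of a linear program. The AC model has three new features, each of which persists under perturbation of costs and limits: the optimal generation can jump, its derivative can be unbounded, and the optimal voltages can form a continuum. We prove extensions of 1)--3) that allow for all three.

In place of 1), we show that for each $\vf$ outside a hypersurface there is a constant $\kappa$ with
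\begin{equation}\label{eq:intro}
\|\vg(\vu)-\vg(\vu')\|_\infty\le
\kappa\big(|\vpi|^\T|\vb-\vb'|+|\vpi-\vpi'|^\T|\vb'|\big)
\end{equation}
whenever $\vu$ and $\vu'$ are Karush--Kuhn--Tucker (KKT) points with multipliers $\vpi,\vpi'$ for any data $\vb,\vb'$. The points may be global minima, local minima or saddles, and they may be degenerate. Thus generation cannot jump unless the multipliers do.

In place of 2), we describe the optimal set to second order for generic limits and loads. This needs no assumption on the cost, so it covers loss minimization, where all costs are equal. Property 3) then follows for both the exact model and the relaxation, which answers the question in \cite{ZAL}.

\subsection{Related Work}
The DC theory was continued in \cite{AZL}, which studies worst-case sensitivity. For the AC model, Hauswirth et al.\ \cite{HBHD} proved by transversality that binding constraints are generically independent. Part 1) of our Theorem~\ref{thm:reg} is essentially their result. Pan et al.\ \cite{PCZL} study continuity and almost-everywhere differentiability of the solution map under the assumption that the solution is always unique. Singh et al.\ \cite{SKG} compute sensitivities for the AC model and its relaxation, assuming strict complementarity and a second-order condition. Zeng et al.\ \cite{ZKRK} take a minimum-norm solution when the differentiated KKT system is singular. We prove that this choice generically gives the true derivative of the generation in \eqref{eq:opf}.

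In optimization, the classical sensitivity theorem \cite{Fia} requires an isolated minimizer. Its hypotheses are generic if one may add an arbitrary linear function of all variables to the objective \cite{SR}. Genericity results for SDP perturb the data matrices \cite{AHO}. Neither perturbation preserves the form of an OPF problem.

The closest general results are those of Bolte, Daniilidis and Lewis \cite{BDL} and Drusvyatskiy, Ioffe and Lewis \cite{DIL} on semialgebraic programs. Applied to the projection of the feasible set onto generation space, their methods already give a unique, smoothly varying generation for almost every pair $(\vf,\vb)$, and we do not claim that statement as new. Our results differ in two ways. First, \eqref{eq:intro} holds at \emph{every} $\vb$, with one constant and without convexity. (See \cite{JHHZ} for the gap between regularity at every parameter and at almost every parameter.) Second, we obtain second-order regularity in voltage space without perturbing the objective at all. Regularity of this kind, known as the Morse--Bott condition, is assumed in \cite{AM} in order to justify pseudoinverse formulas. Here it is a conclusion.

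The proof of \eqref{eq:intro} combines two familiar ideas. One is the Hellmann--Feynman identity \cite{Fey}, a form of the envelope theorem. The other is that semialgebraic functions have moderate logarithmic derivatives at most parameter values, a principle that also underlies Lipschitz stratifications \cite{Par}. We prove the quantitative version that we need. Our use of finite-valued maps in Appendix~\ref{app:reg} follows \cite{DIL}.

\subsection{Article Outline}
Section~\ref{sec:back} defines the models and the operator. Section~\ref{sec:prop} states the two main theorems. Section~\ref{sec:der} derives the Jacobian, and Section~\ref{sec:comp} discusses its computation. Section~\ref{sec:ex} gives examples that delimit the results. The longer proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection*{Notation}
Absolute values and inequalities of vectors are taken entrywise. An index set used as a subscript selects entries, and $\ve_j$ is a standard basis vector. We write $(\cdot)^\Hh$ for the conjugate transpose, $(\cdot)^\dagger$ for the Moore--Penrose inverse, and $\imath$ for the imaginary unit. A set is \emph{thin} if it lies in the zero set of a nonzero real polynomial. Thin sets are nowhere dense and have measure zero.

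\subsection{System Model}
The network is a connected simple graph with $N=\nG+\nL$ buses, of which $\nG\ge1$ are generators and $\nL\ge1$ are loads. Its electrical parameters are arbitrary and are never perturbed. We consider three models.

\emph{DC model.} Each line has a positive susceptance, and $\vu\in\Real^{N-1}$ lists the voltage angles relative to a slack bus. The flow on a line is its susceptance times the angle difference. Generator outputs and line flows have upper and lower limits.

\emph{AC model.} The admittance matrix $\mathbf Y$ has $Y_{ik}\ne0$, for $i\ne k$, exactly when $i$ and $k$ are adjacent. For voltages $\mathbf V\in\mathbb C^N$ put $\mW=\mathbf V\mathbf V^\Hh$. The complex injection at bus $i$ is $s_i=\sum_k\overline{Y}_{ik}W_{ik}$. Real and reactive generation and the squared magnitudes $W_{ii}$ have upper and lower limits. The real flow and the squared current at either end of a line may also be limited. As in \cite{ZAL}, all these quantities are linear in $\mW$. The vector $\vu$ lists the real and imaginary parts of $\mathbf V$.

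\emph{SDP model.} The same constraints are imposed on an arbitrary $\mW\succeq0$. We write $\mW=\mU\mU^\Hh$ with $\mU\in\mathbb C^{N\times N}$, and $\vu$ lists the real and imaginary parts of $\mU$.

Unless a model is named, each statement holds for all three.

\subsection{Optimal Power Flow}
Each model gives a problem \eqref{eq:opf}. The map $\va_{\cL}$ lists the negated injections at load buses, split into real and imaginary parts where needed. Lower limits enter \eqref{eq:opf.c} with reversed sign. Let $\va=(\va_{\cL},\va_{\cI})$ have $m$ entries. Then $d,m=O(N^2)$, and the entries of $\vg$ and $\va$ are homogeneous polynomials of a common degree $h\in\{1,2\}$. We impose no sign conditions on $\vf$ or $\vb$. Put
\[
L(\vu,\vpi):=\vf^\T\vg(\vu)-\vpi^\T\va(\vu).
\]
A feasible $\vu$ is a KKT point with multiplier $\vpi$ if
\begin{equation}\label{eq:kkt}
\nabla_{\vu}L(\vu,\vpi)=\zero,\quad \vpi_{\cI}\le\zero,\quad
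|\vpi|^\T|\va(\vu)-\vb|=0.
\end{equation}
For an arbitrary triple $(\vu,\vpi,\vb)$ we define the \emph{residual}
\[
\varepsilon(\vu,\vpi,\vb):=|\vu|^\T|\nabla_{\vu}L(\vu,\vpi)|+|\vpi|^\T|\va(\vu)-\vb|,
\]
which vanishes at KKT points.

\subsection{OPF as an Operator}
Let $\setb$ be the set of $\vb$ for which \eqref{eq:opf} is feasible, and let $\setsl(\vxi):=\{\sload\mid(\sload,\vxi)\in\setb\}$. The voltage limits, or the line limits in the DC model, keep feasible points bounded when $\vb$ is bounded. Hence these sets are closed, and the optimal cost $v(\vb)$ is attained for each $\vb\in\setb$. A minimizer always means a global minimizer.

\begin{definition}
For fixed $\vf$ and $\vb\in\setb$, let
\[
\OPF(\vb):=\{\vg(\vu)\mid \vu\text{ is a minimizer of \eqref{eq:opf}}\}.
\]
We identify a singleton with its element.
\end{definition}

\begin{definition}
A vector $\vpi$ is a \emph{price} at $\vb\in\setb$ if
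$v(\vb')\ge v(\vb)+\vpi^\T(\vb'-\vb)-o(\|\vb'-\vb\|)$ as $\vb'\to\vb$ in $\setb$.
\end{definition}

The gradient of $v$ is a price where it exists. So is any subgradient when $v$ is convex. The following fact is standard.

\begin{lemma}\label{lem:price}
A price at $\vb$ is a multiplier at every minimizer.
\end{lemma}
\begin{IEEEproof}
Let $\vu$ be a minimizer and $\vy=\vb-\va(\vu)$. If $\vy'\ge\zero$ and $\vy'_{\cL}=\zero$, then any $\vu'$ is feasible for $\vb'=\va(\vu')+\vy'$, so $\vf^\T\vg(\vu')\ge v(\vb')$. Therefore
\[
L(\vu',\vpi)-\vpi^\T\vy'\ge L(\vu,\vpi)-\vpi^\T\vy
\]
up to an error $o(\|\vu'-\vu\|+\|\vy'-\vy\|)$. Varying $\vu'$ and $\vy'$ separately gives \eqref{eq:kkt}.
\end{IEEEproof}

\section{Operator Properties}\label{sec:prop}

\subsection{Uniqueness}
Let $\kappa(\vf)$ be the least $M\ge0$ such that
\begin{align}
\|\vg(\vu)-\vg(\vu')\|_\infty\le M\big(&|\vpi|^\T|\vb-\vb'|+|\vpi-\vpi'|^\T|\vb'|\nonumber\\
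&+\varepsilon(\vu,\vpi,\vb)+\varepsilon(\vu',\vpi',\vb')\big)\label{eq:main}
\end{align}
for \emph{all} triples $(\vu,\vpi,\vb)$ and $(\vu',\vpi',\vb')$ in $\Real^{d}\times\Real^m\times\Real^m$. Put $\kappa(\vf)=\infty$ if there is no such $M$, and define
\[
\setf:=\{\vf\in\Real^{\nG}\mid\kappa(\vf)<\infty\}.
\]
This set depends on neither the loads nor the values of the limits.

\begin{theorem}\label{thm:main}
The complement of $\setf$ is thin. Moreover, there is an absolute constant $c$ with the following property. If $\vf$ is uniformly distributed on any axis-parallel cube of side $\delta$, then for all $M>0$,
\begin{equation}\label{eq:tail}
\Pr\big[\kappa(\vf)>M\big]\le\frac{2^{N^c}}{\delta M}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

At KKT points, \eqref{eq:main} becomes \eqref{eq:intro}. In particular, for $\vf\in\setf$, two KKT points of the same instance that share a multiplier have the same generation.

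\begin{corollary}\label{cor:unique}
Let $\vf\in\setf$.
\begin{enumerate}
\item $\OPF(\vb)$ is a singleton at every $\vb$ that has a price. If $\vpi,\vpi'$ are prices at $\vb,\vb'$, then $\|\OPF(\vb)-\OPF(\vb')\|_\infty$ is at most
\[
\kappa(\vf)\big(|\vpi|^\T|\vb-\vb'|+|\vpi-\vpi'|^\T|\vb'|\big).
\]
\item $\OPF$ is single valued and continuous on the whole interior of $\setb$ in the SDP model, and on all of $\setb$ in the DC model.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part 1) follows from Lemma~\ref{lem:price} and \eqref{eq:main}. The function $v$ is convex in the SDP model and polyhedral convex in the DC model. It is therefore continuous and has subgradients on the sets named in 2). If $\vb_n\to\vb$ in such a set, minimizers for $\vb_n$ stay bounded. Each of their limit points is feasible for $\vb$ and has cost $v(\vb)$, so it has generation $\OPF(\vb)$.
\end{IEEEproof}

The DC statement is property 1) of the introduction. In the nonconvex AC model, the corollary shows that on any open set where $\nabla v$ is continuous, locally H\"older or locally Lipschitz, so is $\OPF$.

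\subsection{Independent Binding Constraints}
For feasible $\vu$, let $\cB(\vu):=\{j\mid a_j(\vu)=b_j\}$ be the binding set. Given a multiplier $\vpi$, put
\begin{equation}\label{eq:K}
\begin{gathered}
\cS:=\cL\cup\{j\in\cI\mid\pi_j\ne0\},\qquad \mA:=\partial_{\vu}\va_{\cS}(\vu),\\
\mH:=\nabla^2_{\vu}L(\vu,\vpi),\qquad
\mK:=\begin{bmatrix}\mH&\mA^\T\\ \mA&\zero\end{bmatrix}.
\end{gathered}
\end{equation}
The matrix $\mH$ does not depend on $\vu$.

\begin{theorem}\label{thm:reg}
For every $\vf\in\Real^{\nG}$ there is a nonzero polynomial $P_{\vf}$ such that the following hold for each $\vb$ in
\[
\setbr(\vf):=\{\vb\in\setb\mid P_{\vf}(\vb)\ne0\}.
\]
\begin{enumerate}
\item At every feasible point, the gradients of the binding constraints are independent.
\item The set $\setbr(\vf)$ contains a neighborhood of $\vb$ on which $v$ is analytic, and $\vpi=\nabla v(\vb)$ is the unique multiplier at every minimizer.
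\item The set $\cS$ is constant near $\vb$. Every minimizer has $\cB(\vu)\supseteq\cS$, and those with $\cB(\vu)=\cS$ are dense among the minimizers.
\item The set
\[
\cM:=\{\vu\mid\nabla_{\vu}L(\vu,\vpi)=\zero,\ \va_{\cS}(\vu)=\vb_{\cS}\}
\]
is an analytic manifold, and its feasible points are exactly the minimizers. At every minimizer,
\[
\ker\mK=T_{\vu}\cM\times\{\zero\},
\]
where $T_{\vu}\cM$ is the tangent space, and $\vz^\T\mH\vz>0$ for all $\vz\in\ker\mA\setminus T_{\vu}\cM$.
\end{enumerate}
Furthermore, for all $\vxi$ outside a thin set, $\setsl(\vxi)$ is the closure of its interior, and the loads with $(\sload,\vxi)\in\setbr(\vf)$ are dense in it and omit only a thin subset.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:reg}.
\end{IEEEproof}

Part 4) depends on the power flow equations being quadratic. It fails for general polynomial programs: the problem of minimizing $u^4$ subject to $u^2\le b$ has an isolated minimizer with zero Hessian for every $b>0$.

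\begin{corollary}
Let $\vb\in\setbr(\vf)$. In the AC model at most $2\nG-1$ limits bind at any feasible point. In the SDP model at most $2N\rho-\rho^2-2\nL$ limits bind at a feasible $\mW$ of rank $\rho$. In the DC model with $\vf\in\setf$, exactly $\nG-1$ limits bind at the minimizer.
\end{corollary}
\begin{IEEEproof}
The differential of $\vu\mapsto\mW$ takes values in the Hermitian matrices whose quadratic form vanishes on $\ker\mW$. This space has real dimension $N^2-(N-\rho)^2$, which bounds the number of independent gradients. The load equations account for $2\nL$ of them. Taking $\rho=1$ gives the AC bound. In the DC model, generation and loads determine $\vu$, so the minimizer is unique by Corollary~\ref{cor:unique}. It is then a vertex, and by independence exactly $N-1$ constraints bind. Of these, $\nL$ are load equations.
\end{IEEEproof}

\begin{corollary}
In the AC model, let $\vf$ be arbitrary and $\vb\in\setbr(\vf)$. A minimizer that is isolated up to a common phase rotation satisfies strict complementarity and, modulo that rotation, second-order sufficiency.
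\end{corollary}
\begin{IEEEproof}
Rotation preserves $\cB(\vu)$, so part 3) gives $\cB(\vu)=\cS$. Near $\vu$, all points of $\cM$ are then minimizers. Hence $\cM$ is locally the circle of rotations, and part 4) applies.
\end{IEEEproof}

\section{On the OPF Derivative}\label{sec:der}

\subsection{Existence}
The implicit function theorem does not apply to \eqref{eq:kkt}, because $\mK$ may be singular. We use the following substitute.

\begin{lemma}\label{lem:section}
Let $\vf$ be arbitrary, $\vb\in\setbr(\vf)$, and let $\vu$ be a minimizer. There is an analytic map $\vb'\mapsto\vu(\vb')$, defined near $\vb$, such that $\vu(\vb)=\vu$ and $\vu(\vb')$ is a minimizer for $\vb'$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:reg}.
\end{IEEEproof}

\begin{theorem}\label{thm:der}
If $\vf\in\setf$, then $\OPF$ is single valued and analytic on $\setbr(\vf)$.
\end{theorem}
\begin{IEEEproof}
The gradient of $v$ is a price on this set, so $\OPF$ is single valued by Corollary~\ref{cor:unique}. Locally it equals $\vg(\vu(\vb'))$, with $\vu(\cdot)$ from Lemma~\ref{lem:section}.
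\end{IEEEproof}

\subsection{Jacobian Matrix}
\begin{theorem}\label{thm:jac}
Let $\vf\in\setf$ and $\vb\in\setbr(\vf)$. Take any minimizer $\vu$, form $\mK$ as in \eqref{eq:K}, and put $\mG=\partial_{\vu}\vg(\vu)$. Then
\begin{equation}\label{eq:J}
\mJ:=\partial_{\sload}\OPF(\vb)=
\begin{bmatrix}\mG&\zero\end{bmatrix}\mK^\dagger
\begin{bmatrix}\zero\\ \mathbf E\end{bmatrix},
\end{equation}
where the columns of $\mathbf E$ are the vectors $\ve_k\in\Real^{\cS}$, $k\in\cL$.
\end{theorem}
\begin{IEEEproof}
Near a minimizer with $\cB(\vu)=\cS$, the manifold $\cM$ consists of minimizers, so $\vg$ is constant on it. Thus $\mG$ vanishes on $T_{\vu}\cM$. By density and continuity, this holds at every minimizer. Hence $[\mG\ \ \zero]$ vanishes on $\ker\mK$.

By parts 2) and 3) of Theorem~\ref{thm:reg}, the map of Lemma~\ref{lem:section} satisfies $\nabla_{\vu}L(\vu(\vb'),\nabla v(\vb'))=\zero$ and $\va_{\cS}(\vu(\vb'))=\vb'_{\cS}$, with $\nabla v(\vb')$ supported on $\cS$. Differentiating with respect to $b_k$, $k\in\cL$, gives
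\begin{equation}\label{eq:lin}
\mK\begin{bmatrix}\dot\vu\\-\dot\vpi_{\cS}\end{bmatrix}
=\begin{bmatrix}\zero\\ \ve_k\end{bmatrix},
\end{equation}
and column $k$ of $\mJ$ is $\mG\dot\vu$. The solution of \eqref{eq:lin} given by $\mK^\dagger$ differs from this one by an element of $\ker\mK$, so it yields the same column.
\end{IEEEproof}

In the DC model $\mH=\zero$ and $\mA$ is invertible. Then \eqref{eq:J} reduces to $\mJ=\mG\mA^{-1}\mathbf E$, the formula of \cite{ZAL}.

\subsection{Range of OPF Derivative}
The DC Jacobian takes finitely many values, which are characterized in \cite{ZAL}. The AC Jacobian can be unbounded even for fixed costs and limits (Section~\ref{ex:unb}). It is nevertheless controlled by the sensitivity of the prices. Taking $\vb'=\vb+t\ve_k$ in Corollary~\ref{cor:unique} and letting $t\to0$ gives the following.

\begin{corollary}
For $\vf\in\setf$ and all $\vb\in\setbr(\vf)$, with $\vpi=\nabla v$,
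\[
|J_{ik}|\le\kappa(\vf)\Big(|\pi_k|+\sum_{j}\Big|b_j\frac{\partial\pi_j}{\partial b_k}\Big|\Big).
\]
\end{corollary}

\section{Computation}\label{sec:comp}
To evaluate \eqref{eq:J}, it suffices to find one primal-dual optimal solution and any solution of the consistent symmetric system \eqref{eq:lin}. In the SDP model one may use any optimal $\mW$ and any square factor $\mU$ of it. The relaxation need not be exact.

Theorem~\ref{thm:main} also applies to inexact iterates. Let $\vf\in\setf$, let $(\vu,\vpi)$ be a KKT pair for $\vb$, and let $(\hat\vu,\hat\vpi)$ be arbitrary. Then
\[
\|\vg(\hat\vu)-\vg(\vu)\|_\infty\le
\kappa(\vf)\big(|\hat\vpi-\vpi|^\T|\vb|+\varepsilon(\hat\vu,\hat\vpi,\vb)\big).
\]
So the computed generation converges at least as fast as the multipliers and the residual. This holds at degenerate instances too, and even if the computed voltages do not converge.

\section{Illustrative Examples}\label{sec:ex}
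In the first three examples a single load bus, labelled $0$, is joined to each generator $k$ by a line of unit resistance. Let
\[
S_k=W_{0k}-W_{00},\qquad \ell_k=W_{kk}+W_{00}-2\re W_{0k}
\]
be the power delivered by that line and its squared current. The complex load is $s^l=\sum_kS_k$, and generator $k$ injects $S_k+\ell_k$. By Cauchy--Schwarz, $|S_k|^2\le W_{00}\ell_k$, with equality in the AC model. Limits that are not mentioned are taken loose enough to be slack at all points constructed.

\subsection{The AC Operator Can Jump}
Take one generator with positive cost, a real load $p$ near $1/2$, and the limits $|V_0|\le1$ and $|V_1|\ge3/2$. With $y=|V_0|$ we have $|V_1|=y+p/y$ and $g_1=p+p^2/y^2$, so the largest feasible $y$ is optimal. For $p\ge1/2$ this is $y=1$. For $p<1/2$ it is the smaller root of $y^2-3y/2+p$, which tends to $1/2$. The generation therefore jumps from $3/2$ to $3/4$ at $p=1/2$. Small changes to the limits move the jump but do not remove it.

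\subsection{The Jacobian Can Be Unbounded}\label{ex:unb}
Take two generators with $0<f_2<f_1<2f_2$. Impose $W_{00}\le1$, $\ell_1\le1$, and the reactive limit $\im S_2\ge3$. Put
\[
\alpha=\frac{f_2}{f_1+f_2}>\frac13,\quad p_0=\frac{f_1-f_2}{2f_2},\quad \zeta=\alpha(s^l-p_0).
\]
In both the AC and SDP models $\ell_k\ge|S_k|^2$, so the cost is at least
\[
\sum_kf_k(\re S_k+|S_k|^2)=(f_1+f_2)|S_1-\zeta|^2+\text{const}.
\]
Equality holds for $V_0=1$ and $V_k=1+\overline S_k$. The optimal $S_1$ is therefore the projection of $\zeta$ onto
\[
\{S\mid |S|\le1,\ \im S\le\im s^l-3\},
\]
and $g_1=\re S_1+|S_1|^2$.

For small $\tau>0$, consider two loads with real part $p_0+\tau/\alpha$. If $\im s^l=4$, then $|\zeta|>4/3$ and $S_1=\zeta/|\zeta|$, so $g_1\le1+3\tau/4$. If $\im s^l=3+\sqrt{1-\tau^2}$, then $S_1=\tau+\imath\sqrt{1-\tau^2}$, so $g_1=1+\tau$. The loads differ by at most $\tau^2$ and the outputs by at least $\tau/4$.

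Thus $\OPF$ is continuous and piecewise analytic near $s^l=p_0+4\imath$, but not Lipschitz, and $\mJ$ is unbounded there. The multiplier term in \eqref{eq:intro} is therefore needed even in the convex model. If the three limits are moved slightly to $\bar w,\bar\ell,\underline q$, the same computation applies with a disc of radius $(\bar w\bar\ell)^{1/2}$, near the load $\bar wp_0+\imath(\underline q+(\bar w\bar\ell)^{1/2})$.

\subsection{Optimal Voltages Need Not Be Isolated}
On the same network, $(W_{00},S_1,S_2)$ are five real coordinates for the voltages modulo phase, and $g_k=\re S_k+|S_k|^2/W_{00}$. At $(1,1,1)$, the directions $(1,0,0)$ and $(0,1,-1)$ preserve the load and change $\vg$ at rates $(-1,-1)$ and $(3,-3)$. So the map to $(s^l,\vg)\in\Real^4$ is a submersion there.

Take $s^l=2$ and set both lower limits on real generation to $2$. For all nearby data there is a curve of feasible points at which both generators are at these limits. For every $\vf>\zero$ the whole curve is optimal, in both the AC and SDP models. On this open set of parameters the classical theorem \cite{Fia} does not apply, while Theorems~\ref{thm:reg}--\ref{thm:jac} apply generically.

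\subsection{The Size of $\kappa$}
In the DC model, suppose that $\vu$ spans the common kernel of some entries of $\va$, and that $g_i(\vu)\ne0$. The linear form $\vf^\T\vg$ is then a combination of those entries and $g_i$, which is itself an entry of $\va$. Let $\vpi$ hold the coefficients. Applying \eqref{eq:main} to $(\vu,\vpi,\va(\vu))$ and the zero triple gives
\begin{equation}\label{eq:low}
\kappa(\vf)\ge\|\vg(\vu)\|_\infty/|\vf^\T\vg(\vu)|.
\end{equation}
For two generators joined to one load, the kernel of the load equation gives $\kappa(\vf)\ge1/|f_1-f_2|$. Hence the order $1/(\delta M)$ in \eqref{eq:tail} is best possible.

Next take generators $+,-,1,\dots,n$. Join generator $k$ to both $+$ and $-$ by lines of susceptance $2^{-k}$, and attach one load bus to $+$. Give $+$ and the load bus the angle $1$, give $-$ the angle $-1$, and give $k$ an angle $\theta_k\in\{-1,0,1\}$. For each $k$, either its output or one of its two line flows vanishes. Together with the load equation, these conditions determine the angles up to scale and shift. Also $g_+-g_-\ge1$, and
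\[
\vf^\T\vg=(f_+-f_-)(1-2^{-n})+\sum_{k=1}^n2^{-k}c_k\theta_k,
\]
where $c_k=2f_k-f_+-f_-$. Let $f_\pm\in[1,1.1]$ and $f_k\in[1.6,1.7]$, so that $c_k\in[1,1.4]$. Choose each $\theta_k$ in turn to minimize the absolute value of the running total. By induction this value is at most $0.7\cdot2^{-k}$ after step $k$. Since $N=n+3$, \eqref{eq:low} gives $\kappa(\vf)\ge2^{N-4}$ on a whole cube of side $0.1$. So the numerator of \eqref{eq:tail} must grow exponentially.

\section{Conclusion}
We extended the operator theory of \cite{ZAL} to the AC model and its semidefinite relaxation. One generic choice of costs makes generation a locally Lipschitz function of the data and the multipliers, at all KKT points of all instances. For any costs, generic limits and loads make the optimal set regular to second order. Together these facts give the derivative in closed form.

Several questions remain. We treated linear costs and limits that are linear in $\mW$, which excludes apparent-power limits. Theorems~\ref{thm:reg}--\ref{thm:jac}, unlike Theorem~\ref{thm:main}, may require perturbing loads that are nominally zero. Finally, we have not determined the best exponent $c$ in \eqref{eq:tail}.

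\appendices
\section{Preliminaries for the Proofs}
A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. We use four known facts.

\emph{(F1)} Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Each semialgebraic set is a finite disjoint union of connected semialgebraic analytic manifolds \cite[Ch.~2]{BCR}.

\emph{(F2)} A semialgebraic set of measure zero is thin. This applies to the boundary of a semialgebraic set and, by Sard's theorem, to the critical values of an analytic semialgebraic map on a manifold. A semialgebraic function is analytic outside a thin set \cite{BCR}, \cite[Sec.~3]{DIL}.

\emph{(F3)} Let $\Gamma\subseteq\Real^m\times\Real$ be semialgebraic with finite fibers over $\Real^m$. Each point outside a thin set has a neighborhood over which $\Gamma$ is a finite disjoint union of graphs of analytic functions \cite[Thm.~3.5]{DIL}. Hence two continuous functions with graphs in $\Gamma$ that agree at such a point agree near it.

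\emph{(F4)} Let a subset of $\Real$ or $\Real^2$ be defined by a prenex formula with $\omega$ quantifier blocks, at most $p\ge2$ variables, and at most $p$ real polynomials of degree at most $p$. Then it is defined by a quantifier-free formula whose polynomials have degrees summing to at most $2^{p^{C}}$, where $C$ depends only on $\omega$ \cite[Thm.~14.16]{BPR}. The bound does not depend on the coefficients.

We also need to know that an algebraic function cannot grow or decay exponentially for long.

\begin{lemma}\label{lem:log}
Let $\phi$ be differentiable on an open interval of length $\lambda$, with $|\dot\phi|>M|\phi|>0$. Suppose that $Q(t,\phi(t))=0$ there for a nonzero polynomial $Q$ of degree at most $D$. Then $M\lambda\le24D^5$.
\end{lemma}
\begin{IEEEproof}
We may assume $\lambda<\infty$. Write $Q(t,y)=\sum_kq_k(t)y^k$, omitting zero coefficients. The $q_k$ have at most $D^2$ complex roots in total. Their real parts cut the interval into at most $2D^2$ pieces. Let $I$ be the closed middle third of a longest piece, so that $|I|\ge\lambda/(6D^2)$.

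Each root $\rho$ is at distance at least $|I|$ from $I$. Thus $|t-\rho|\le2|t'-\rho|$ for $t,t'\in I$, and each $\log|q_k|$ varies by at most $D\log2$ on $I$.

For $t\in I$ the terms $q_k(t)\phi(t)^k$ are nonzero and sum to zero. The largest in modulus is therefore at most $D$ times the second largest. So for some $k\ne l$,
\[
\big|(k-l)\log|\phi(t)|+\log|q_k(t)|-\log|q_l(t)|\big|\le\log D.
\]
This places $\log|\phi(t)|$ in an interval that depends only on $\{k,l\}$ and has length at most $2D\log2+2\log D\le4D$. There are at most $D^2$ pairs, so the image of $I$ under $\log|\phi|$ has measure at most $4D^3$. By the mean value theorem, this image is an interval of length at least $M|I|$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix $M>0$, a generator $i$, and all costs except $t:=f_i$. We show that the set of $t\in\Real$ for which \eqref{eq:main} fails in coordinate $i$ has measure at most $2^{N^{O(1)}}/M$. To do so, we select a worst pair of triples for each $t$ and differentiate along the selection.

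\emph{Step 1: selection.} For $\vz=(\vu,\vpi,\vb,\vu',\vpi',\vb')$, let $\Phi(t,\vz)$ be $|g_i(\vu)-g_i(\vu')|$ minus the right side of \eqref{eq:main}. Fix $R>0$. Since $\Phi$ is continuous, $\Phi(t,\cdot)$ has a lexicographically least maximizer $\vz(t)$ on the box $\|\vz\|_\infty\le R$. The map $\vz(\cdot)$ is semialgebraic, so it is differentiable outside a finite set.

Put $\vr(t)=\nabla_{\vu}L(\vu(t),\vpi(t))$, evaluated with $f_i=t$, and define $\vr'(t)$ from the second triple in the same way. Dots will denote derivatives in $t$. Let $\mathcal F$ consist of the $4d+2m$ coordinate functions of
\[
\vu,\quad\vu',\quad\vr,\quad\vr',\quad\vpi,\quad\vpi-\vpi'.
\]

\emph{Step 2: exceptional costs.} For $\phi\in\mathcal F$, let $E_\phi$ be the set where $\dot\phi$ exists and $|\dot\phi|>M|\phi|>0$. Absolute values can be expressed with auxiliary variables, maximality with one universal block, and the derivative by its limit definition. So the graph of $\phi$ and the set $E_\phi$ are defined by formulas with a bounded number of quantifier blocks, $N^{O(1)}$ variables, and $N^{O(1)}$ polynomials of bounded degree.

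By (F4), both have quantifier-free descriptions with degrees summing to at most $D=2^{N^{O(1)}}$. This $D$ is independent of $R$, $M$, the other costs and the admittances, since these enter only as coefficients.

The graph of $\phi$ has empty interior, so the product of the nonzero polynomials in its description vanishes on it. Up to a finite set, $E_\phi$ is a union of at most $D+1$ open intervals. By Lemma~\ref{lem:log}, its measure is at most $24(D+1)D^5/M$. Points with $\phi=0$ and $\dot\phi\ne0$ are isolated zeros of $\phi$, so there are finitely many.

Consequently, outside a set of measure at most
\begin{equation}\label{eq:meas}
24(4d+2m)(D+1)D^5/M,
\end{equation}
the map $\vz(\cdot)$ is differentiable and
\begin{equation}\label{eq:logder}
|\dot\phi(t)|\le M|\phi(t)|\quad\text{for all }\phi\in\mathcal F.
\end{equation}

\emph{Step 3: the inequality at the remaining costs.} Take such a $t$. Euler's identity for homogeneous functions gives $L(\vu,\vpi)=\vu^\T\vr/h$ along the selection. The total derivative of the left side is $g_i(\vu)-\dot\vpi^\T\va(\vu)+\vr^\T\dot\vu$. Hence
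\[
g_i(\vu)-\dot\vpi^\T\vb=\dot\vpi^\T(\va(\vu)-\vb)
+\tfrac1h\vu^\T\dot\vr-\big(1-\tfrac1h\big)\vr^\T\dot\vu .
\]
Call the right side $\eta$. By \eqref{eq:logder}, $|\eta|\le M\varepsilon(\vu,\vpi,\vb)$.

To treat the second triple in the same way, we also need \eqref{eq:logder} for the $m$ coordinates of $\vpi'$. Step 2 applies to them as well, so we add them to $\mathcal F$. This at most doubles \eqref{eq:meas}. Then $\eta':=g_i(\vu')-(\dot\vpi')^\T\vb'$ satisfies $|\eta'|\le M\varepsilon(\vu',\vpi',\vb')$. Subtracting,
\[
g_i(\vu)-g_i(\vu')=\dot\vpi^\T(\vb-\vb')+(\dot\vpi-\dot\vpi')^\T\vb'+\eta-\eta'.
\]
Applying \eqref{eq:logder} to $\vpi$ and $\vpi-\vpi'$ gives $\Phi(t,\vz(t))\le0$. Because $\vz(t)$ is a maximizer, $\Phi(t,\cdot)\le0$ on the whole box.

\emph{Step 4: conclusion.} The set of $t$ for which $\Phi(t,\cdot)$ is positive somewhere in the box increases with $R$, and its measure is at most twice \eqref{eq:meas}. The same bound therefore holds for the union over all $R$, as claimed.

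The set of $\vf$ for which coordinate $i$ fails is semialgebraic, hence measurable. Fubini's theorem and a sum over $i$ give \eqref{eq:tail}. Letting $M\to\infty$ shows that the complement of $\setf$ has measure zero. It is semialgebraic by (F1), and so it is thin by (F2).\hfill\IEEEQED

\section{Proofs of Theorem \ref{thm:reg} and Lemma \ref{lem:section}}\label{app:reg}
Fix $\vf$. We first construct $P_{\vf}$, then prove parts 1)--4), and finally prove the statement on density.

\emph{Step 1: construction.} For each index set $\cR\supseteq\cL$, consider the vectors $\vpi$ supported on $\cR$ for which $\nabla_{\vu}L(\vu,\vpi)=\zero$ has a solution. By (F1), partition this set into finitely many semialgebraic analytic manifolds $\Sigma$, on each of which $\mH=\mH(\vpi)$ has constant rank. Put
\[
X_{\cR,\Sigma}:=\{(\vu,\vpi)\mid\vpi\in\Sigma,\ \nabla_{\vu}L(\vu,\vpi)=\zero\}.
\]
Its fiber over $\vpi$ is the linear space $\ker\mH(\vpi)$. Indeed $\nabla_{\vu}L=\mH\vu$ if $h=2$, while if $h=1$ then $\mH=\zero$ and $\nabla_{\vu}L$ does not depend on $\vu$. So $X_{\cR,\Sigma}$ is an analytic vector bundle over $\Sigma$, and in particular a manifold.

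Define $\beta(\vu,\vpi)=\va_{\cR}(\vu)$ on $X_{\cR,\Sigma}$. Stationarity gives $\mathrm d(\vf^\T\vg)=\vpi_{\cR}^\T\,\mathrm d\beta$. Hence $\vf^\T\vg$ is constant on each connected manifold inside a fiber of $\beta$, and by (F1) it takes finitely many values on that fiber. The set
\[
\Gamma:=\bigcup_{\cR,\Sigma}\{(\vb,\vf^\T\vg(\vu))\mid(\vu,\vpi)\in X_{\cR,\Sigma},\ \va_{\cR}(\vu)=\vb_{\cR}\}
\]
therefore has finite fibers. By (F2) and (F3), we can choose a nonzero $P_{\vf}$ that vanishes at $\vb$ in each of these cases:
\begin{enumerate}
\item[(a)] $\vb_{\cR}$ is a critical value of $\va_{\cR}$ on $\Real^d$ for some nonempty index set $\cR$, not necessarily containing $\cL$;
\item[(b)] $\vb_{\cR}$ is a critical value of $\beta$ on some $X_{\cR,\Sigma}$;
\item[(c)] $\vb$ lies in the exceptional set of (F3) for $\Gamma$;
\item[(d)] $\vb$ is a boundary point of $\setb$, or an interior point at which $v$ is not analytic.
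\end{enumerate}
Part 1) follows from (a). Part 2) follows from (d), Lemma~\ref{lem:price} and part 1). In particular, the graph of $v$ over $\setbr(\vf)$ lies in $\Gamma$.

\emph{Step 2: analytic branches.} Let $\vb\in\setbr(\vf)$, let $\vu$ be a minimizer, and put $\vpi=\nabla v(\vb)$. By complementarity, $\cS\subseteq\cB(\vu)$. For any $\cR$ between these two sets, $(\vu,\vpi)$ lies in some $X_{\cR,\Sigma}$. By (b), $\beta$ is a submersion there, so it has a local analytic right inverse through $(\vu,\vpi)$.

Let $\vu^{\cR}(\vb')$ be the first component of this inverse at $\vb'_{\cR}$. The function $\vf^\T\vg(\vu^{\cR}(\vb'))$ is continuous, has its graph in $\Gamma$, and agrees with $v$ at $\vb$. By (c),
\begin{equation}\label{eq:branch}
\vf^\T\vg(\vu^{\cR}(\vb'))=v(\vb')\quad\text{for }\vb'\text{ near }\vb.
\end{equation}
For $\cR=\cB(\vu)$, the point $\vu^{\cR}(\vb')$ is feasible for $\vb'$, because the other constraints remain slack. This proves Lemma~\ref{lem:section}.

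\emph{Step 3: the binding set.} With $\cR=\cS$, \eqref{eq:branch} shows that $v$ depends only on $\vb'_{\cS}$ near $\vb$. So the entries of $\nabla v$ outside $\cS$ stay zero. Its nonzero entries stay nonzero by continuity, and thus $\cS$ is locally constant.

Now take $\cR=\cB(\vu)$ and $\vb'=\vb-t\sum_{j\in\cR\setminus\cS}\ve_j$ with small $t>0$. The point $\vu^{\cR}(\vb')$ is feasible for $\vb$, and its binding set for $\vb$ is $\cS$. Its cost is $v(\vb')=v(\vb)$, and it tends to $\vu$ as $t\to0$. This proves part 3).

\emph{Step 4: second-order structure.} Let $X=X_{\cS,\Sigma}$ with $\vpi\in\Sigma$. By (b), $F=\beta^{-1}(\vb_{\cS})$ is an analytic submanifold of $X$. Consider any point of $F$, and form $\mH,\mA,\mK$ there with the fixed index set $\cS$. Each tangent vector $(\dot\vu,\dot\vpi)$ of $X$ satisfies $\mH\dot\vu=\mA^\T\dot\vpi_{\cS}$, that is,
\begin{equation}\label{eq:tan}
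\mK\begin{bmatrix}\dot\vu\\-\dot\vpi_{\cS}\end{bmatrix}
=\begin{bmatrix}\zero\\ \mA\dot\vu\end{bmatrix}.
\end{equation}
Since $\beta$ is a submersion, the range of $\mK$ contains $\{\zero\}\times\Real^{\cS}$. Since $\mK$ is symmetric, its kernel is orthogonal to this space. Therefore
\[
\ker\mK=Z\times\{\zero\},\qquad Z:=\ker\mH\cap\ker\mA.
\]
By \eqref{eq:tan}, the tangent space of $F$ lies in $Z\times\{\zero\}$. Conversely, $\ker\mH\times\{\zero\}$ is tangent to $X$, because $\ker\mH$ is the fiber of the bundle. So the tangent space of $F$ equals $Z\times\{\zero\}$.

It follows that the multiplier is locally constant on $F$. Hence $\cM\times\{\vpi\}$ is open in $F$, and $\cM$ is an analytic manifold with $T_{\vu}\cM=Z$.

By Euler's identity, $L(\cdot,\vpi)=0$ on $\cM$, so all points of $\cM$ have cost $\vpi^\T\vb$. All minimizers lie in $\cM$ by parts 2) and 3). They are therefore exactly its feasible points.

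A minimizer with $\cB(\vu)=\cS$ is a local minimizer on the manifold $\va_{\cS}=\vb_{\cS}$, so $\mH$ is positive semidefinite on $\ker\mA$. This extends to all minimizers by part 3), since $\mA$ has full row rank and its kernel varies continuously. If $\vz\in\ker\mA$ and $\vz^\T\mH\vz=0$, then $\mH\vz$ is orthogonal to $\ker\mA$. Thus $\mH\vz+\mA^\T\vy=\zero$ for some $\vy$. Then $(\vz,\vy)\in\ker\mK$, so $\vz\in Z$. This proves part 4).

\emph{Step 5: density.} We first show that $\va_{\cL}$ is a submersion on a dense set. As it is polynomial, one such point suffices. In the DC model this follows from the invertibility of the grounded Laplacian.

In the AC model, number the buses so that the generators come first and each load bus $i$ has an earlier neighbor. Let $k(i)$ be its earliest neighbor, and substitute $V_i=\epsilon^iz_i$. As $\epsilon\to0$, the polynomial $\epsilon^{-i-k(i)}s_i$ converges coefficientwise to $\overline Y_{i,k(i)}z_i\overline z_{k(i)}$. At $\vz=\mathbf 1$, the real Jacobian of these limits with respect to the load variables is block triangular with invertible diagonal blocks. So $\va_{\cL}$ is a submersion there for small $\epsilon>0$. In the SDP model, use $\mU=[\mathbf V\ \ \zero]$.

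Now let $\vxi$ be such that $P_{\vf}(\cdot,\vxi)$ is not identically zero. This excludes only a thin set of $\vxi$. Let $\vu$ be feasible for some $\sload\in\setsl(\vxi)$. By (a), applied to subsets of $\cI$, the binding limits at $\vu$ have independent gradients. So $\vu$ is a limit of points at which all limits are slack.

These points can be chosen so that $\va_{\cL}$ is a submersion at each of them. Their loads are then interior to $\setsl(\vxi)$ and converge to $\sload$. Thus $\setsl(\vxi)$ is the closure of its interior, and removing the thin zero set of $P_{\vf}(\cdot,\vxi)$ leaves a dense subset.\hfill\IEEEQED

\end{document}
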